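# On the Smoothness Needed for Root-N Inference on the Optimal Welfare with a Regular Treatment Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines how much smoothness is needed to estimate the optimal welfare and to construct a lower confidence band (LCB) for it. We consider randomized experiments with a known propensity score, bounded outcomes, and $d\ge2$ continuous covariates. Suppose the product of the conditional average treatment effect and the covariate density has Hölder smoothness $s>1$ and crosses zero with a non-vanishing slope. Up to logarithms, the minimax rate is then $N^{-r}$ with
$$r=\min\Big\{\frac12,\ \frac{4s}{4s+d+1},\ \frac{s(s+1)}{2s+d}\Big\}.$$
Given a consistent regression adjustment, inference can match the oracle that knows the optimal policy if $s>\max\{(d+1)/4,\sqrt{d/2}\}$. Root-$N$ inference is impossible below this threshold. By comparison, learning a policy with root-$N$ regret requires $s\ge d/2$. We also show that one-sided coverage can rest on much less smoothness than efficiency does. In any dimension, there is an LCB that is asymptotically valid under smoothness two, with no margin or slope condition, and matches the oracle when the slope condition holds, $s\ge2$, and $s>2d/7$. The threshold $2d/7$ is sharp. No upper confidence band has this property when $d\ge8$.

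**Keywords:** policy learning, optimal welfare, lower confidence band, minimax rate, higher-order estimators, margin assumption

## 1 Introduction

Before targeting a treatment on covariates, a policy-maker wants to know how much welfare targeting can deliver (Manski, 2004; Kitagawa and Tetenov, 2018). The usual procedure estimates the conditional average treatment effect (CATE), treats those with a positive estimate, and evaluates this policy on other data. It is efficient if the optimal policy is unique and the regret of the estimated policy is $o(N^{-1/2})$ (Luedtke and van der Laan, 2016; Shi, Lu, and Song, 2020). Plug-in and smoothing methods likewise need a second-order remainder to be negligible (Chen, Chen, and Gao, 2025; Whitehouse, Austern, and Syrgkanis, 2025). Ponomarev and Semenova (2024) point out that a lower confidence band (LCB) stays valid when it targets a suboptimal policy, and show that this can pay off at first order. They highlight inference without the margin assumption as an open question. Behind their comparison of bands lies a further question: how tight can any valid band be when the CATE is estimated nonparametrically?

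We answer this question, up to logarithms, for randomized experiments with a known propensity score and bounded outcomes. We assume that the CATE times the covariate density has smoothness $s>1$ in $d\ge2$ dimensions. We measure tightness at distributions with a *regular boundary*, where this function crosses zero with a non-vanishing slope. Theorem 1 gives the minimax rate. The threshold for root-$N$ inference is $\max\{(d+1)/4,\sqrt{d/2}\}$. For large $d$, this is about half the smoothness needed to learn a policy with root-$N$ regret. Theorem 2 requires coverage over a larger class, of smoothness $s_0$ with $2\le s_0\le s$, and finds the sharp threshold $s_0d/(4s_0-1)$. The band in Theorem 2 targets a suboptimal policy that it never has to learn. Neither band needs a margin assumption or a regular boundary for asymptotic coverage.

Several earlier ideas enter the analysis. The regular-boundary geometry is used by Chen et al. (2025) and Chen and Gao (2025). The threshold $d/4$ for smooth integral functionals goes back to Bickel and Ritov (1988) and Birgé and Massart (1995). Our truncation of polynomial terms across bandwidths follows Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen Tchetgen, and van der Vaart (2008). Those results do not cover the optimal welfare, whose integrand has a kink. Without a condition on the boundary, such functionals can be estimated only logarithmically faster than the function itself (Lepski, Nemirovski, and Spokoiny, 1999; Cai and Low, 2011), and we borrow moment matching from these papers. Rates limited by the smoothness of a functional appear in Ibragimov, Nemirovskii, and Khas'minskii (1987) and Koltchinskii and Zhilova (2021). One-sided nonparametric inference goes back to Donoho (1988). Coverage and length are measured over different classes in Cai and Low (2004) and Armstrong and Kolesár (2018), and smoothness is tested before forming a confidence set in Bull and Nickl (2013). To our knowledge, the rate and both thresholds are new.

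Section 2 sets up the problem. Section 3 presents the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Setup

### 2.1 Assumptions

We observe $N$ independent copies of $(D,X,Y)$. Here $D\in\{0,1\}$ is the treatment, $X\in[0,1]^d$ with $d\ge2$, and $Y=DY(1)+(1-D)Y(0)$. Throughout, we fix $R\ge2$, $\eta\in(0,1/8]$, and $\kappa,\alpha\in(0,1/2)$.

**Assumption 2.1** (Randomized experiment). *(1) $(Y(1),Y(0))\perp D\mid X$. (2) The propensity score $\pi(x)=P(D=1\mid X=x)$ is known and lies in $[\kappa,1-\kappa]$. (3) The potential outcomes lie in $[-1,1]$. (4) $X$ has a density $p\le R$, which need not be known.*

Let $m(a,x)=\mathbb E[Y(a)\mid X=x]$, and define
$$\tau(x)=m(1,x)-m(0,x),\qquad f(x)=\tau(x)p(x).$$
A policy $g:[0,1]^d\to[0,1]$ gives the probability of treatment. Its welfare, and that of the first-best policy $G^*=\{\tau>0\}$, are
$$W_g=\mathbb E[Y(0)]+\int fg,\qquad W_{G^*}=\mathbb E[Y(0)]+\int\max(f,0).\tag{1}$$

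Let $C^s(R)$ contain the functions whose partial derivatives up to order $k=\lceil s\rceil-1$ are bounded by $R$, with those of order $k$ being $(s-k)$-Hölder with constant $R$.

**Assumption 2.2** (Smoothness). *$f\in C^s(R)$, where $s>1$.*

**Assumption 2.3** (Regular boundary). *For every $x$ with $|f(x)|<\eta$, there is a coordinate $l$ with $x_l\in[\eta,1-\eta]$ and $|\partial_lf(x)|\ge\eta$.*

The restriction on $x_l$ keeps the surface $\{f=0\}$ from running along a face of the cube. Suppose $p$ is $s$-smooth and bounded away from zero. Then both assumptions follow, with other constants, from the same conditions on $\tau$.

Let $\mathcal P(s)$ denote the data-generating processes (DGPs) obeying Assumptions 2.1 and 2.2. This class allows the optimal policy to be non-unique. Let $\mathcal P^\circ(s)\subset\mathcal P(s)$ denote those that also obey Assumption 2.3.

### 2.2 Estimators and Lower Confidence Bands

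For a policy $g$ and a regression function $\widetilde m$, define the score
$$\psi_{g,\widetilde m}=g(X)\Big[\widetilde m(1,X)+\frac{D(Y-\widetilde m(1,X))}{\pi(X)}\Big]+(1-g(X))\Big[\widetilde m(0,X)+\frac{(1-D)(Y-\widetilde m(0,X))}{1-\pi(X)}\Big].$$
Its mean is $W_g$ for every $\widetilde m$. Let $\psi^*$ be the score at the first-best policy and the true $m$, and let $\sigma^2_{G^*}$ be its variance. When the optimal policy is unique, this variance is the efficiency bound (Luedtke and van der Laan, 2016). The oracle estimator and band are
$$\widehat W_{G^*}=\frac1N\sum_{i=1}^N\psi^*_i,\qquad LCB_{G^*}=\widehat W_{G^*}-N^{-1/2}z_{1-\alpha}\sigma_{G^*},$$
where $z_{1-\alpha}$ is the standard normal quantile.

Our procedures use a vanishing share of the sample to construct three objects: a pilot policy $\widehat g$, a regression estimate $\widehat m$ with values in $[-1,1]$, and a correction $\widehat{\mathcal R}$ for the regret of $\widehat g$. Let $\widehat W_{\widehat g}$ and $\widehat\sigma$ be the mean and standard deviation of $\psi_{\widehat g,\widehat m}$ in the remaining sample. We report
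$$\widehat W=\widehat W_{\widehat g}+\widehat{\mathcal R},\qquad LCB=\widehat W-N^{-1/2}z_{1-\alpha}\widehat\sigma-\Delta_N,\tag{2}$$
where $\Delta_N$ is a deterministic allowance. Appendix A specifies $\widehat g$, $\widehat{\mathcal R}$, and $\Delta_N$, which may depend on the parameters of the classes. Any $\widehat m$ may be used.

A band is *valid on* $\mathcal P$ if
$$\liminf_{N\to\infty}\inf_{P\in\mathcal P}P(LCB\le W_{G^*})\ge1-\alpha.$$
Validity of an upper confidence band $UCB$ is defined symmetrically. The procedure (2) *matches the oracle on* $\mathcal P$ if
$$\widehat W=\widehat W_{G^*}+o_P(N^{-1/2}),\qquad LCB=LCB_{G^*}+o_P(N^{-1/2})$$
along every sequence in $\mathcal P$ for which $\widehat m$ is consistent in $L^2(P)$. No rate is required of $\widehat m$.

## 3 Theoretical Results

### 3.1 The Minimax Rate

Define
$$r=\min\Big\{\frac12,\ \frac{4s}{4s+d+1},\ \frac{s(s+1)}{2s+d}\Big\},\qquad s^*(d)=\max\Big\{\frac{d+1}4,\ \sqrt{\frac d2}\Big\}.$$
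Note that $r<1/2$ exactly when $s<s^*(d)$.

**Theorem 1** (Minimax rate). *Let $d\ge2$ and $s>1$. There is a constant $C>0$ such that the following statements hold.*

*(1) There is a procedure of the form (2) whose band is valid on $\mathcal P(s)$ and which satisfies*
$$\sup_{P\in\mathcal P^\circ(s)}P\Big(|\widehat W-W_{G^*}|+|LCB-W_{G^*}|>N^{-r}\log^CN\Big)\to0.$$

*(2) If $s>s^*(d)$, this procedure matches the oracle on $\mathcal P^\circ(s)$.*

*(3) Every estimator $\widehat W$, and every band that is valid on $\mathcal P^\circ(s)$, satisfies*
$$\liminf_{N\to\infty}\sup_{P\in\mathcal P^\circ(s)}P\big(|\widehat W-W_{G^*}|>N^{-r}\log^{-C}N\big)\ge1/2,$$
$$\liminf_{N\to\infty}\sup_{P\in\mathcal P^\circ(s)}P\big(W_{G^*}-LCB>N^{-r}\log^{-C}N\big)\ge1-\alpha.$$

To see where the exponents come from, note that a pilot estimate locates the boundary to within about $\rho=N^{-s/(2s+d)}$. Its regret is of order $\rho^2$. To leading order, the regret is the integral of $f^2/(2|\nabla f|)$ over the estimated boundary. This integral can be estimated much more precisely than $f$, because errors average out along the surface. It is a quadratic functional on a surface, and it accounts for the exponent $4s/(4s+d+1)$.

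The last exponent has a different source. A function in $C^s(R)$ can carry ripples of width $\rho$ and height $\rho^s$. Welfare changes by order $\rho^{s+1}$ according to where the boundary falls within a ripple. The data do not reveal this position, even if the ripples are known. This effect sets the threshold in dimensions three, four, and five.

### 3.2 Coverage under Weaker Smoothness

Theorem 1 relies on $s$ derivatives for coverage, which is hard to defend when $d$ is large. We now require coverage under smoothness $s_0$ and ask for tightness only under smoothness $s\ge s_0$.

**Theorem 2** (One-sided adaptation). *Let $d\ge2$ and $1<s_0\le s$. There is a constant $C>0$ such that the following statements hold.*

*(1) Suppose $s_0\ge2$ and $s>s_0d/(4s_0-1)$. There is a procedure of the form (2) whose band is valid on $\mathcal P(s_0)$ and which matches the oracle on $\mathcal P^\circ(s)$.*

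*(2) Suppose $s<s_0d/(4s_0-1)$, so that $r_0=4s/(4s+d+s/s_0)<1/2$. Every band that is valid on $\mathcal P^\circ(s_0)$ satisfies*
$$\liminf_{N\to\infty}\sup_{P\in\mathcal P^\circ(s)}P\big(W_{G^*}-LCB>N^{-r_0}\log^{-C}N\big)\ge1-\alpha.$$

*(3) Suppose $s_0<(d+1)/4$. There is a DGP $P_0$ with uniform covariates and $\tau(x)=x_d-1/2$ at which every upper band that is valid on $\mathcal P^\circ(s_0)$ satisfies*
$$\liminf_{N\to\infty}P_0\big(UCB-W_{G^*}>N^{-4s_0/(4s_0+d+1)}\log^{-C}N\big)\ge1-\alpha.$$

The band in part (1) targets a suboptimal policy. This policy moves the pilot boundary by one Newton step, computed from the *population* projection of $f$ on a fine grid. When $s<d/2$, the grid is too fine for the step to be estimated accurately. The welfare of the step can still be estimated at the root-$N$ rate. Whatever the grid misses only lowers the target, so that part of the bias need not be bounded.

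Part (3) shows that the direction of the band is essential. Take $d=20$ and require coverage under smoothness two. An upper band cannot be closer than $N^{-8/29}$, up to logarithms, even at a linear CATE. A lower band can match the oracle on $\mathcal P^\circ(6)$. Thus, the distinction between one-sided and two-sided inference stressed by Ponomarev and Semenova (2024) changes the rate of convergence.

**Table 1: Smoothness Thresholds under a Regular Boundary**

| Number of covariates $d$ | 3 | 4 | 5 | 6 | 8 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| Root-$N$ regret: $d/2$ | 1.50 | 2.00 | 2.50 | 3.00 | 4.00 | 5.00 | 10.00 |
| Theorem 1: $s^*(d)$ | 1.22 | 1.41 | 1.58 | 1.75 | 2.25 | 2.75 | 5.25 |
| Theorem 2 with $s_0=2$: $\max\{2,2d/7\}$ | 2.00 | 2.00 | 2.00 | 2.00 | 2.29 | 2.86 | 5.71 |

### 3.3 Implications and Open Questions

**Remark 1** (Learning the policy is harder). Every data-dependent policy has worst-case expected regret at least $cN^{-2s/(2s+d)}$ on $\mathcal P^\circ(s)$. This follows from a standard argument (cf. Audibert and Tsybakov, 2007), given in Section A.4. Hence, for $s^*(d)<s<d/2$, the optimal welfare can be estimated efficiently although no learned policy has root-$N$ regret. Accordingly, our bands concern the value of targeting. They do not guarantee the welfare of the pilot policy.

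**Remark 2** (Coverage without the margin assumption). The procedures check the slope of $f$ region by region. They correct for regret only where the check succeeds. Elsewhere, they evaluate the plug-in policy, whose bias has the right sign. This is why validity holds on all of $\mathcal P(s)$, or $\mathcal P(s_0)$, including DGPs with ties.

**Remark 3** (Coverage needs some smoothness). A band that is valid under Assumption 2.1 alone is valid on $\mathcal P^\circ(s_0)$ for every $s_0>1$. By Theorem 2(2), it cannot attain the root-$N$ rate on $\mathcal P^\circ(s)$ when $1<s<d/3$.

**Remark 4** (Open questions). We have not determined the logarithmic factors or the behavior exactly at the thresholds. For $s_0<s$, we do not claim that $r_0$ is attainable, and Theorem 2(1) does not cover $s_0<2$. Unknown propensity scores and rough covariate densities are outside our analysis. The procedures are asymptotic constructions, and we have not studied their finite-sample performance.

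## 4 Conclusion

We derived the minimax rate, up to logarithms, for inference on the optimal welfare in randomized experiments with a smooth and regular treatment boundary. In this model, root-$N$ inference does not require a policy with root-$N$ regret, because the regret itself can be estimated. For a lower confidence band, two derivatives suffice for coverage in every dimension, at the cost of raising the efficiency threshold to $\max\{2,2d/7\}$.

## A Proofs

Section A.1 contains the pilot construction and auxiliary statements. Sections A.2 and A.3 prove the upper bounds, and Section A.4 proves the lower bounds.

The constants $C,c>0$ depend only on the fixed parameters, and $N$ is large. We set $\lambda=\log N$ and write $A\lesssim B$ for $A\le C\lambda^CB$. "With high probability" means with probability tending to one uniformly over the class at hand.

### A.1 Auxiliary statements

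Set aside five disjoint subsamples of size $n=\lfloor N/\lambda\rfloor$, numbered $0,\dots,4$. Subsample 0 is the pilot, and $\widehat m$ is fitted on it. The variable
$$Z=\Big(\frac D{\pi(X)}-\frac{1-D}{1-\pi(X)}\Big)Y$$
is bounded and satisfies $\mathbb E[Z\phi(X)]=\int\phi f$ for bounded $\phi$.

A *bandwidth* is a number $b\in\{1,1/2,1/4,\dots\}$. Partition the cube into cells of side $b$. Let $\Pi_b$ be the orthogonal projection on the functions that are polynomials of degree at most $\lceil s\rceil$ on each cell. Let $\partial^\nu$, $\nu\in\{0,1,2\}$, denote a derivative along one coordinate axis, taken cell by cell. By scaling, the kernel of $\Pi_b$ satisfies
$$|\partial_x^\nu\Pi_b(x,y)|\le Cb^{-d-\nu}1\{x\text{ and }y\text{ share a cell}\}.\tag{A.1}$$
Let $\widehat\Pi_b^{(i)}(x)$ be the average of $Z\,\Pi_b(x,X)$ over subsample $i$. It is unbiased for $\Pi_bf(x)$.

**Lemma A.1** (Projections). *(1) If $f\in C^{s'}(R)$ and $\nu<s'\le s$, then $\|\partial^\nu(\Pi_bf-f)\|_\infty\le Cb^{s'-\nu}$. (2) With high probability, for all bandwidths with $nb^d\ge\lambda$,*
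$$\|\partial^\nu(\widehat\Pi_b^{(i)}-\Pi_bf)\|_\infty\le C\sqrt\lambda\,b^{-\nu}(nb^d)^{-1/2}.$$

*Proof.* For (1), subtract from $f$ its Taylor polynomial on each cell, which $\Pi_b$ reproduces, and use (A.1). For (2), expand in an orthonormal polynomial basis on each cell. Each estimated coefficient averages variables with variance at most $C$ that are bounded by $Cb^{-d/2}$. By Bernstein's inequality and a union bound, all $O(n)$ coefficients have errors at most $C\sqrt{\lambda/n}$ with high probability. ∎

**The pilot policy.** Let $b_0$ be the largest bandwidth not exceeding $n^{-1/(2s+d)}$. Set $b_j=2^{-j}b_0$, $\rho=b_0^s$, and $\widehat f=\widehat\Pi^{(0)}_{b_0}$. By Lemma A.1, the event
$$\mathcal E=\big\{\|\partial^\nu(\widehat f-f)\|_\infty\le\lambda b_0^{s-\nu}\text{ along each axis, for all }\nu\le2\text{ with }\nu<s\big\}$$
has high probability on $\mathcal P(s)$.

Fix $\ell\le\eta/8$ so small that the first partial derivatives of every $f\in C^s(R)$ change by at most $\eta/8$ over sup-norm distance $2\ell$. Fix finitely many smooth functions $\varphi_q\ge0$ that sum to one on $[0,1]^d$. Each $\varphi_q$ is supported in a cube $Q_q$ with half-side $\ell$ and center $x_q\in[0,1]^d$. Call the patch $q$ *active* if some coordinate $l$ has
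$$x_{q,l}\in[\eta/2,1-\eta/2]\quad\text{and}\quad|\partial_l\widehat f(x_q)|\ge3\eta/4.$$

In an active patch, fix such an $l$. The other coordinates $x'$ index the lines through $Q_q\cap[0,1]^d$ in direction $l$. Put a grid of mesh at most $\rho$ on $[x_{q,l}-\ell,x_{q,l}+\ell]$. Let $\Omega_q$ be the set of $x'$ for which some grid point has $|\widehat f|\le3\lambda\rho$, and let $\beta(x')$ be the first such point. On these lines, use the coordinate $v=\pm(x_l-\beta(x'))$, with the sign of $\partial_l\widehat f(x_q)$.

Set $g_q=1\{v>0\}$ on the lines $x'\in\Omega_q$. On all other lines, and in inactive patches, set $g_q=1\{\widehat f>0\}$. The pilot policy is $\widehat g=\sum_q\varphi_qg_q$. Define
$$\Gamma_q(x')=\int\varphi_qf\,\big(1\{f>0\}-1\{v>0\}\big)\,dv\ge0,\qquad\mathcal R=\sum_{q\text{ active}}\int_{\Omega_q}\Gamma_q(x')\,dx'.$$

**Lemma A.2** (Regret of the pilot). *(1) Always, $W_{\widehat g}+\mathcal R\le W_{G^*}$.*

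*(2) Let $P\in\mathcal P(s)$ and let $\mathcal E$ hold. On each line $x'\in\Omega_q$, we have $|f|\le4\lambda\rho$ at $v=0$, and $\partial_vf\ge\eta/2$ on the segment $|x_l-x_{q,l}|\le2\ell$. On this segment, $f$ has a unique root $v=z$. It satisfies $|z|\lesssim\rho$, and $\Gamma_q=\int_z^0\varphi_qf\,dv$.*

*(3) Let $P\in\mathcal P^\circ(s)$ and let $\mathcal E$ hold. Then (1) is an equality, and $\widehat g=1\{f>0\}$ outside a set of measure $\lesssim\rho$.*

*Proof.* By (1) in the main text,
$$W_{G^*}-W_{\widehat g}=\sum_q\int\varphi_qf\,(1\{f>0\}-g_q).$$
The integrands are non-negative, and $\mathcal R$ integrates them over part of the domain. This proves part (1).

On $\mathcal E$, the errors in the first derivatives are at most $\eta/8$. Hence the slope on the segment is at least $3\eta/4-\eta/8-\eta/8$. The rest of part (2) follows from the choice of $\beta$.

For part (3), take an inactive patch. If it contained a point with $|f|<\eta$, Assumption 2.3 would make it active. So $|f|\ge\eta$ there. On a line $x'\notin\Omega_q$ of an active patch, $|f|>2\lambda\rho$ at all grid points, so $|f|>\lambda\rho$ within $Q_q$. In both cases, $\widehat f$ has the sign of $f$, and the integrand vanishes. On the remaining lines, $g_q$ errs only between $0$ and $z$. ∎

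There is a bounded number of patches, so we work with one active patch and drop $q$. Unless they are integrated over $v$, functions are evaluated at $v=0$, and their norms are taken over $\Omega$. We write $\varphi'=\partial_v\varphi$ and $F_\nu=\partial_v^\nu f$. We also set
$$\widehat F_0=0,\qquad\widehat F_1=\max(\partial_v\widehat f,\eta/4),\qquad\widehat F_2=\partial_v^2\widehat f,$$
$$h_{\nu,0}=\partial_v^\nu\Pi_{b_0}f-\widehat F_\nu,\qquad h_{\nu,j}=\partial_v^\nu(\Pi_{b_j}-\Pi_{b_{j-1}})f\quad(j\ge1).$$
Replacing each $\Pi_bf$ by $\widehat\Pi_b^{(i)}$ gives unbiased estimates $\widehat h^{(i)}_{\nu,j}$, $i=1,\dots,4$. In the rest of Sections A.1–A.3, expectations are conditional on the pilot.

An *error of bandwidth $b$ and order $\nu$* is either $\partial_v^\nu(\widehat\Pi_b^{(i)}-\Pi_bf)$ or the difference of this quantity at $b$ and $2b$.

**Lemma A.3** (Averaging along the boundary). *Let $\xi_1,\dots,\xi_k$ be errors of bandwidths $t_i$ and orders $\nu_i$, from distinct subsamples among $1,\dots,4$. For any non-random function $w$ and any index $i_*$,*
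$$\mathbb E\Big(\int_\Omega w\prod_{i=1}^k\xi_i\,dx'\Big)^2\le C\|w\|_2^2\;t_{i_*}^{d-1}\prod_{i=1}^k\big(nt_i^{d+2\nu_i}\big)^{-1}.$$

*Proof.* By (A.1),
$$|\mathbb E\,\xi_i(x')\xi_i(y')|\le Cn^{-1}t_i^{-2\nu_i}\big(t_i^{-d}1\{|x'-y'|_\infty\le2t_i\}+1\big).$$
Expand the square and use independence. For $i\ne i_*$, bound the bracket by $2t_i^{-d}$. For $i=i_*$, its integral over $y'$ is at most $Ct_{i_*}^{-1}$. Conclude with $2|w(x')w(y')|\le w(x')^2+w(y')^2$. ∎

**Lemma A.4** (The Wald step). *Let $\Delta_N\ge N^{-1/2}/\lambda$. (1) The band (2) is valid on any class on which $\widehat{\mathcal R}\le\mathcal R+\Delta_N/2$ with high probability. (2) If $\Delta_N=o(N^{-1/2})$ and $\widehat{\mathcal R}-\mathcal R=o_P(N^{-1/2})$ uniformly on $\mathcal P^\circ(s)$, the procedure matches the oracle on $\mathcal P^\circ(s)$.*

*Proof.* Given the pilot, the scores in the remaining sample are independent and bounded, with mean $W_{\widehat g}$ and some standard deviation $\sigma$. If $\sigma\le\lambda^{-2}$, Chebyshev's inequality gives $|\widehat W_{\widehat g}-W_{\widehat g}|\le\Delta_N/2$ with high probability. Otherwise, the Berry–Esseen bound is $O(\lambda^2N^{-1/2})$, and $\widehat\sigma/\sigma\to1$ in probability uniformly. In both cases,
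$$\widehat W_{\widehat g}-N^{-1/2}z_{1-\alpha}\widehat\sigma\le W_{\widehat g}+\Delta_N/2$$
with probability at least $1-\alpha-o(1)$. Lemma A.2(1) gives the first claim.

For the second claim, Lemma A.2(3) and consistency of $\widehat m$ give $\|\psi_{\widehat g,\widehat m}-\psi^*\|_{L^2(P)}=o_P(1)$. Since $n=o(N)$, we get $\widehat\sigma=\sigma_{G^*}+o_P(1)$ and
$$\widehat W_{\widehat g}-W_{\widehat g}=\widehat W_{G^*}-W_{G^*}+o_P(N^{-1/2}).$$
Finally, $W_{\widehat g}+\mathcal R=W_{G^*}$ on $\mathcal E$. ∎

### A.2 Proof of Theorem 1(1)–(2)

Let $P\in\mathcal P(s)$, and work on $\mathcal E$. Set
$$\bar r=\min\Big\{\frac{4s}{4s+d+1},\frac{s(s+1)}{2s+d}\Big\},\qquad\epsilon=n^{-\bar r}.$$
We use the inequalities
$$\epsilon\ge\rho^{s+1},\qquad5s-3\ge s\,(1+\min(s,3))\ge\bar r\,(2s+d).\tag{A.2}$$
For $s\le3$, the middle inequality reads $(s-1)(3-s)\ge0$.

**Step 1 (Reduction to polynomials).** Let $z_0=-F_0/F_1$. At $v=z_0$, we have $|f|\le C|F_0|^{\min(s,2)}$. So replacing $z$ by $z_0$ in Lemma A.2(2) changes $\Gamma$ by $O(|F_0|^{2\min(s,2)})$. Expanding $\varphi$ and $f$ at $v=0$ then gives
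$$\Gamma=\frac{\varphi F_0^2}{2F_1}+1\{s>2\}\Big(\frac{\varphi F_2}{6F_1^3}-\frac{\varphi'}{6F_1^2}\Big)F_0^3+O\big(|F_0|^{1+\min(s,3)}\big).$$

For $\nu<s$, put $e_\nu=F_\nu-\widehat F_\nu$, so that $|e_\nu|\lesssim b_0^{s-\nu}$. Expand the first term to second order in $e_1$. Expand the second term to first order in $(e_1,e_2)$. The remainders are at most
$$C\big(e_0^2|e_1|^3+|e_0|^3e_1^2+|e_0|^3|e_1e_2|\big)\lesssim b_0^{5s-3},$$
where the last two terms occur only if $s>2$.

By (A.2), up to an error $\lesssim\epsilon$, the integral $\int_\Omega\Gamma$ is a finite sum of terms
$$\int_\Omega w\prod_{i=1}^ke_{\nu_i}\,dx',\qquad2\le k\le4,\quad\nu_i<s,\quad\sum_i\nu_i\le k-2.\tag{A.3}$$
Here $w$ is bounded and known from the pilot. The monomials are $e_0^2$, $e_0^2e_1$, and $e_0^2e_1^2$ and, if $s>2$, also $e_0^3$, $e_0^3e_1$, and $e_0^3e_2$.

**Step 2 (Estimator and bias).** By Lemmas A.1 and A.2, $e_\nu=\sum_{j\ge0}h_{\nu,j}$ with $|h_{\nu,j}|\lesssim b_j^{s-\nu}$. Thus (A.3) is a sum over tuples $(j_1,\dots,j_k)$. Write $t_i=b_{j_i}$, and call $\prod_it_i^{s-\nu_i}$ the *size* of the tuple. Keep the tuples of size greater than $\epsilon$, and estimate each without bias by
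$$\int_\Omega w\prod_{i=1}^k\widehat h^{(i)}_{\nu_i,j_i}\,dx'.$$
Let $\widehat{\mathcal R}$ be the sum of these estimates over kept tuples, monomials, and active patches.

For each integer $a\ge0$, at most $C(\lambda+a)^4$ tuples have size above $2^{-a}\epsilon$. So the number of kept tuples is $\lesssim1$, and the dropped tuples contribute $\lesssim\epsilon$.

**Step 3 (Variance of a kept tuple).** Let $t$ be the smallest $t_i$, and let $\bar b$ be the geometric mean of the other $k-1$. Write each estimated factor as its mean plus an error, and expand. We claim that every term containing an error has second moment
$$\lesssim t^{d-1}\prod_{i=1}^k\big(nt_i^{d+2\nu_i}\big)^{-1}\le V:=\frac tn\big(n\bar b^dt^2\big)^{-(k-1)}.\tag{A.4}$$
The second inequality uses $\sum_i\nu_i\le k-2$. For the first, note that each mean satisfies
$$h_{\nu_i,j_i}^2\lesssim nt_i^{2s+d}\cdot\big(nt_i^{d+2\nu_i}\big)^{-1},\qquad nt_i^{2s+d}\le1.$$
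If the factor of bandwidth $t$ is an error, apply Lemma A.3 with that index. If it is a mean, Lemma A.3 gives the same product with $t^{d-1}$ replaced by $b_0^{d-1}nt^{2s+d}$, which is at most $t^{d-1}$.

**Step 4 (Bounding $V$).** A kept tuple has $t>\rho$. Indeed, suppose $t\le\rho$. Each of the other factors of the size is at most $b_0^{s-\nu_i}\le\rho^{1-\nu_i}$. The size would then be at most $\rho^{s+k-1-\sum_i\nu_i}\le\rho^{s+1}\le\epsilon$.

Every kept tuple therefore satisfies
$$\bar b^s\le t\le\bar b,\qquad t^{s+1}(\bar b^s/t)^{k-1}\ge\epsilon,$$
where the last expression on the left is an upper bound for the size. These inequalities define a triangle in the variables $(\log\bar b,\log t)$. Since $\log V$ is affine in these variables, it suffices to check the three vertices.

* At $t=\bar b=1$, we have $V=n^{-k}$.
* At $t=\bar b^s=\epsilon^{1/(s+1)}$, we have $n\bar b^dt^2=n\bar b^{2s+d}\ge1$. So $V\le\epsilon^{1/(s+1)}/n$.
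* At $t=\bar b$ with $t^{k(s-1)+2}=\epsilon$, we have $V=\epsilon^2n^{-k}t^{-(2ks+(k-1)d+1)}$.

At the third vertex, $V\le\epsilon^2$ if and only if
$$\bar r\le\frac{k(k(s-1)+2)}{2ks+(k-1)d+1}=\frac{4s+(k-2)\big[(k+2)(s-1)+2\big]}{(4s+d+1)+(k-2)(2s+d)}.$$
This holds for two reasons. First, $4s\ge\bar r(4s+d+1)$. Second, for $k\ge3$, the square bracket is at least $5s-3\ge\bar r(2s+d)$ by (A.2).

**Step 5 (Conclusion).** On $\mathcal E$, we have shown that
$$\big(\mathbb E(\widehat{\mathcal R}-\mathcal R)^2\big)^{1/2}\lesssim n^{-\bar r}+n^{-1/2-c}.$$
Take $\Delta_N=N^{-1/2}/\lambda+N^{-\bar r}\lambda^{C_0}$ with $C_0$ large. Then $|\widehat{\mathcal R}-\mathcal R|\le\Delta_N/2$ with high probability on $\mathcal P(s)$. Validity follows from Lemma A.4(1). The rate follows from Lemma A.2(3) and $\widehat W_{\widehat g}-W_{\widehat g}=O_P(N^{-1/2})$. If $s>s^*(d)$, then $\bar r>1/2$, and Lemma A.4(2) applies. ∎

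### A.3 Proof of Theorem 2(1)

Use the pilot of Section A.1, tuned to $s$, and take $\Delta_N=N^{-1/2}/\lambda$. If $s>d/2$, take $\widehat{\mathcal R}=0$. Lemma A.4 then applies, because $\mathcal R\ge0$ always, and $\mathcal R\lesssim\rho^2$ is $o(N^{-1/2})$ with high probability on $\mathcal P^\circ(s)$.

Otherwise, $\theta=d/s$ satisfies $2\le\theta<4-1/s_0$. In particular, $d+1<4s$ and $\rho^2\le n^{-1/3}$. Put $\epsilon=n^{-1/2-\gamma}$, and let $J$ be the last index with $b_J^{2s}\ge\epsilon$. Choose $\gamma>0$ so small that
$$\min\Big\{n\epsilon^{(\theta+1/s_0)/2},\ \ n^2\epsilon^{\max(3,\theta)},\ \ nb_J^{d+1},\ \ nb_J^{2s+1},\ \ n^2b_J^{4s+d+1},\ \ b_J/\rho^2\Big\}\ge n^c.\tag{A.5}$$
This is possible because, at $\gamma=0$, $b_J$ has order $n^{-1/(4s)}$ and each entry is a positive power of $n$.

Abbreviate $h_j=h_{0,j}$, and let $\sigma_j=(nb_j^d)^{-1/2}\ge b_j^s$. In Steps 1–3, we use only that $f$ is $s_0$-smooth with bounded norm.

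**Step 1 (A test of smoothness).** Consider the condition
$$\|h_j\|_\infty\le2\lambda^2\sigma_j,\qquad\|h_j\|_2\le2\lambda^2b_j^s\qquad\text{for all }j\le J.\tag{A.6}$$
The patch *passes* if, for all $j\le J$,
$$\|\widehat h_j^{(1)}\|_\infty\le\lambda^2\sigma_j\quad\text{and}\quad\int_\Omega\widehat h_j^{(1)}\widehat h_j^{(2)}\le\lambda^4b_j^{2s}.$$
By Lemma A.1(2), $\|\widehat h_j^{(1)}-h_j\|_\infty\le\lambda\sigma_j$ for all $j\le J$ with high probability. The second statistic has mean $\|h_j\|_2^2$. By Lemma A.3 and (A.5), its variance is at most
$$C\Big(\frac{\|h_j\|_2^2}{nb_j}+\frac1{n^2b_j^{d+1}}\Big)\le Cn^{-c}\big(\|h_j\|_2^2\,b_j^{2s}+b_j^{4s}\big).$$

Chebyshev's inequality gives two conclusions. If (A.6) fails, the patch passes with vanishing probability. If $P\in\mathcal P(s)$ and $\mathcal E$ holds, then $|h_j|\le5\lambda b_j^s$, so (A.6) holds and the patch passes with high probability.

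**Step 2 (The suboptimal target).** Assume (A.6). Define the population Newton step
$$u=\widehat F_1^{-1}\sum_{j\le J}h_j=\Pi_{b_J}f/\widehat F_1.$$
Then $\|u\|_\infty\lesssim\sigma_J\le n^{-c}$. Since $2s>d/2$,
$$\int_\Omega|u|^3\lesssim\sum_{j\le J}\sigma_jb_j^{2s}\lesssim n^{-1/2}b_0^{2s-d/2}\le n^{-1/2-c}.$$
The rule $1\{v>-u\}$ cannot do better than $1\{f>0\}$. So $\Gamma\ge\int_{-u}^0\varphi f\,dv$ on every line. Since $\varphi f$ has a Lipschitz derivative,
$$\int_\Omega\Gamma\ge T-n^{-1/2-c},\qquad T:=\int_\Omega\Big[\varphi F_0u-\tfrac12(\varphi F_1+\varphi'F_0)u^2\Big]dx'.\tag{A.7}$$

Now suppose $P\in\mathcal P(s)$ and $\mathcal E$ holds. Then $z=-F_0/F_1+O(F_0^2)$, so
$$|u+z|\lesssim b_J^s+b_0^{2s-1}.$$
The loss $\Gamma-\int_{-u}^0\varphi f\,dv$ is at most $C(u+z)^2\lesssim\epsilon+b_0^{4s-2}$. Since $d<4s-1\le6s-4$, we have $(4s-2)/(2s+d)>1/2$. Therefore, in this case,
$$\Big|\int_\Omega\Gamma-T\Big|\le n^{-1/2-c}.\tag{A.8}$$

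**Step 3 (Estimating $T$).** Assume (A.6). The target $T$ is a sum of $\lesssim1$ terms of the forms
$$\int_\Omega wh_jF_0\qquad\text{and}\qquad\int_\Omega wh_jh_{j'}F_\nu,\quad\nu\in\{0,1\},$$
with $j,j'\le J$ and known bounded weights $w$.

In the first form, replace $F_0$ by $\Pi_tf$, where $t$ is the largest bandwidth not exceeding $(\epsilon/b_j^s)^{1/s_0}$. In the second, replace $F_\nu$ by $\partial_v^\nu\Pi_{t'}f$, where $t'$ is the largest bandwidth not exceeding $\epsilon/(b_jb_{j'})^s\le1$. By Lemma A.1(1), (A.6), and the Cauchy–Schwarz inequality, the changes are $\lesssim b_j^st^{s_0}\le\epsilon$ and $\lesssim(b_jb_{j'})^st'\le\epsilon$.

Estimate the factors of each term from distinct subsamples, and call the total $\widehat T$. Expand each estimated factor into its mean and its error, and apply Lemma A.3. There are two cases.

*The last factor is an error.* Use it as $i_*$. Each other factor contributes $\lesssim\sigma_j^2$ to the second moment, whether it is a mean or an error. Since $b_j^s\ge\sqrt\epsilon$, the second moments for the two forms are
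$$\lesssim\frac{\sigma_j^2}{nt}\lesssim\frac1n\cdot\frac1{n\epsilon^{(\theta+1/s_0)/2}},\qquad\lesssim\frac{\sigma_j^2\sigma_{j'}^2}{nt'^3}\lesssim\frac1n\cdot\frac1{n^2\epsilon^{\max(3,\theta)}}.$$

*The last factor is a mean.* For the first form,
$$\|\Pi_tf\|_2\le\|\Pi_{b_J}f\|_2+C(b_J^2+t^{s_0})\lesssim\rho+b_J^2.$$
So the second moment is $\lesssim(\rho^2+b_J^4)/(nb_J)$. For the second form, the last factor is bounded. The second moment is $\lesssim\rho^2/(nb_J)$ if one of the other factors is an error, and $\lesssim n^{-2}b_J^{-d-1}$ if both are.

By (A.5), all these bounds are at most $n^{-1-c}$. Thus, under (A.6), $|\widehat T-T|\le n^{-1/2-c}$ with high probability.

**Step 4 (Conclusion).** Let $\widehat{\mathcal R}$ be the sum of $\widehat T$ over the active patches that pass. A patch that does not pass contributes $0\le\int_\Omega\Gamma$. On $\mathcal P(s_0)$, the probability that a patch passes while (A.6) fails tends to zero. So does the probability that (A.6) holds while $|\widehat T-T|>n^{-1/2-c}$. By (A.7), $\widehat{\mathcal R}\le\mathcal R+\Delta_N/2$ with high probability.

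On $\mathcal P^\circ(s)$, all active patches pass with high probability, and (A.8) gives $\widehat{\mathcal R}-\mathcal R=o_P(N^{-1/2})$. Lemma A.4 completes the proof. ∎

### A.4 Proofs of Theorem 1(3) and Theorem 2(2)–(3)

**Step 1 (Reduction to two priors).** Let $X$ be uniform, let $Y(0)=0$, and let $Y(1)\in\{-1,1\}$ have conditional mean $f(X)$. Then $W_{G^*}=\int\max(f,0)$. Write $x=(x',x_d)$ and $v=x_d-1/2$. The DGP $P_0$ has $f=v$. Adding a perturbation that lies in $C^s(1)$ and vanishes in the $C^1$ norm keeps the DGP in $\mathcal P^\circ(s)$. The same holds with $s_0$ in place of $s$.

We construct priors $\Lambda_0,\Lambda_1$ on $f$ with two properties. First, the induced laws of the data have vanishing total variation distance. Second, for some $w_N$ and $\delta_N>0$, with probability tending to one, $W_{G^*}\le w_N$ under $\Lambda_0$ and $W_{G^*}\ge w_N+3\delta_N$ under $\Lambda_1$.

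A lower band that is valid on the support of $\Lambda_0$ is then at most $w_N$ with probability at least $1-\alpha-o(1)$ under both priors. So it falls short by more than $\delta_N$ with that probability under $\Lambda_1$. The symmetric statement holds for upper bands. Any estimator errs by more than $\delta_N$ with probability at least $1/2-o(1)$ under one of the priors.

For the exponent $1/2$, take point masses at $f=v$ and $f=v+N^{-1/2}/\lambda$. The Kullback–Leibler divergence vanishes, and the welfare gap is at least $N^{-1/2}/(2\lambda)$.

**Step 2 (Likelihood ratios).** We may reveal $(X,Y(1))$ for a Poisson sample with mean size $2N$. With probability tending to one, the actual data can be simulated from it. In the Poisson sample, disjoint regions are independent.

Fix a baseline $f_*$ with $|f_*|\le3/4$. The likelihood ratio of $f_*+\zeta$ to $f_*$ is
$$L_\zeta=\prod_i\Big(1+\frac{Y_i(1)\zeta(X_i)}{1+Y_i(1)f_*(X_i)}\Big).$$
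Under $f_*$, we have $\mathbb E[L_\zeta L_{\zeta'}]=\exp\langle\zeta,\zeta'\rangle$, where $\langle\zeta,\zeta'\rangle=2N\int\zeta\zeta'/(1-f_*^2)$. Let $\|\cdot\|$ be the corresponding norm. If $\bar L_0,\bar L_1$ are the averages of $L_\zeta$ under two laws of $\zeta$, expanding the exponential gives
$$\mathbb E(\bar L_1-\bar L_0)^2=\sum_{k\ge1}\frac1{k!}\big\|\mathbb E_1\zeta^{\otimes k}-\mathbb E_0\zeta^{\otimes k}\big\|^2.\tag{A.9}$$

Fix a smooth $\chi$ supported in $(-1/2,1/2)$, equal to one on $[-1/4,1/4]$, with $\int_0^\infty\chi=0$. Fix a smooth $\omega:\mathbb R^{d-1}\to[0,1]$ supported in $(-1/2,1/2)^{d-1}$ and equal to one on $[-1/4,1/4]^{d-1}$. For a small $b>0$, place $\lfloor1/b\rfloor^{d-1}$ disjoint cubes of side $b$ with centers $(x'_j,1/2)$. Set $\omega_j(x')=\omega((x'-x'_j)/b)$. Below, $c_0>0$ is a small constant.

**Step 3 (Random signs).** Suppose $1<s_0\le s$ and $4s<d+s/s_0$. This is the condition of Theorem 2(2), and it implies $s<d/3$. Define $b$ and $t\le b$ by
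$$t=b^{s/s_0},\qquad N^2b^{4s+d}t=1/\lambda.$$
Then $(Nb^{2s+d})^2=b^{d-s/s_0}/\lambda\to0$. Put
$$\zeta_j=c_0b^s\omega_j(x')\chi(v/b),\qquad\widetilde\zeta_j=c_0b^s\omega_j(x')\big[\chi(v/b)-\chi(v/t)\big].$$
Let $f=v+\sum_j\pm\zeta_j$ under $\Lambda_1$ and $f=v+\sum_j\pm\widetilde\zeta_j$ under $\Lambda_0$, with independent fair signs. Since $b^s=t^{s_0}$, the priors are supported in $\mathcal P^\circ(s)$ and $\mathcal P^\circ(s_0)$, respectively.

All perturbations integrate to zero over $\{v>0\}$. Under $\Lambda_0$, they vanish for $|v|\le t/4$ and are $o(t)$ elsewhere. So $f$ has the sign of $v$, and $W_{G^*}=1/8$. Under $\Lambda_1$,
$$W_{G^*}=\frac18+\sum_j\int\frac{(c_0b^s\omega_j)^2}2\,dx'\ge\frac18+cb^{2s}.$$

Apply (A.9) in one cube, with $f_*=v$. Odd orders vanish. Moreover,
$$\|\zeta_j\|^2+\|\widetilde\zeta_j\|^2\le CNb^{2s+d}=o(1),\qquad\|\zeta_j-\widetilde\zeta_j\|^2\le CNb^{2s+d-1}t.$$
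Using $\|\zeta^{\otimes k}-\widetilde\zeta^{\otimes k}\|\le k\|\zeta-\widetilde\zeta\|\max(\|\zeta\|,\|\widetilde\zeta\|)^{k-1}$, we get
$$\mathbb E(\bar L_1-\bar L_0)^2\le CN^2b^{4s+2d-1}t.$$

If the cube contains at most $b^{-2s}$ observations, then $\bar L_1\ge(L_{\zeta_j}L_{-\zeta_j})^{1/2}\ge c$. The number of observations is Poisson with mean $o(b^{-2s})$ under every $f$. It exceeds $b^{-2s}$ with probability at most $\exp(-b^{-2s})$. So the squared Hellinger distance in the cube is at most
$$CN^2b^{4s+2d-1}t+2\exp(-b^{-2s}).$$
Summing over at most $b^{-(d-1)}$ independent cubes gives $C/\lambda+o(1)$. Hence the total variation distance vanishes.

Since $b^{2s}\ge N^{-r_0}/\lambda$, Theorem 2(2) follows. For $s_0=s$, the construction gives the exponent $4s/(4s+d+1)$ in Theorem 1(3) whenever that exponent is below $1/2$. In this case, $t=b$ and $\Lambda_0$ is the point mass at $P_0$. Taking the common smoothness to be $s_0$ therefore proves Theorem 2(3).

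**Step 4 (Ripples).** It remains to treat the exponent $s(s+1)/(2s+d)$ when it is below $1/2$, that is, when $2s^2<d$. Set
$$b=N^{-1/(2s+d)},\qquad K=4\lceil\lambda\rceil,\qquad t=c_0b^s/K,\qquad A=c_0t^s.$$
Take the known baseline $f_*(v)=v+A\sin(2\pi v/t)$, where $\pi$ now denotes the usual constant. Its slope is at least $1/2$. Let
$$f=f_*+\sum_j\xi_j\,\omega_j(x')\chi(v/b),\qquad\xi_j=\frac t2\Big(B_j-\frac K2\Big).$$
The $B_j$ are independent Binomial$(K,1/2)$ variables. They are conditioned to be even under $\Lambda_1$ and odd under $\Lambda_0$. Since $|\xi_j|\le c_0b^s/4$, both priors are supported in $\mathcal P^\circ(s)$.

For any function $\phi$ and an unconditioned binomial $B$,
$$\mathbb E_1\phi(B_j)-\mathbb E_0\phi(B_j)=2\,\mathbb E[(-1)^B\phi(B)].$$
This is a $K$-th finite difference, so it vanishes for polynomials of degree below $K$. For small $c_0$, the perturbation in each cube has norm at most one. So (A.9) is at most $8/K!$. The total variation distance is therefore at most $b^{-(d-1)}\sqrt{8/K!}\to0$.

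We now compare welfare. For $|v|\ge b/4$, $f$ has the sign of $v$. Hence
$$W_{G^*}=\int_{v>0}f_*+\sum_j\int H(\xi_j\omega_j(x'))\,dx',\qquad H(y)=\max_z\int_z^0(f_*(v)+y)\,dv.$$
At $v=-y$, the integrand is at most $A$ in absolute value, and its slope is at least $1/2$ everywhere. So taking $z=-y$ loses at most $A^2$, and
$$H(y)=\frac{y^2}2+\frac{At}{2\pi}\big(\cos(2\pi y/t)-1\big)+O(A^2).$$
The quadratic term has the same mean under both priors. Since $K$ is a multiple of four,
$$\mathbb E\big[(-1)^B\cos\big(\pi\omega_j(B-K/2)\big)\big]=\sin^K(\pi\omega_j/2).$$
This is non-negative, and it equals one where $\omega_j=1$. These regions have total measure at least $c$. As $A=o(t)$,
$$\mathbb E_1W_{G^*}-\mathbb E_0W_{G^*}\ge cAt-CA^2\ge c\,(b^s/\lambda)^{s+1}.$$

The cubes contribute independent terms bounded by $Cb^{2s+d-1}$. So the standard deviation of $W_{G^*}$ under each prior is at most $Cb^{2s+(d-1)/2}$. This is polynomially smaller than $b^{s(s+1)}$, because $2s^2<d$ implies $s^2-s<(d-1)/2$. By Chebyshev's inequality, Step 1 applies with $\delta_N=c(b^s/\lambda)^{s+1}$. This completes the proof of Theorem 1(3). ∎

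*Proof of the bound in Remark 1.* Use $f=v+\sum_j\pm\zeta_j$ as in Step 3, but with $b=N^{-1/(2s+d)}$. Consider the set where $\omega_j=1$ and $|v|\le c_0b^s/2$. There, $|f|\ge c_0b^s/2$, and the optimal action is determined by the $j$-th sign. Flipping this sign changes the law of the data by Kullback–Leibler divergence at most $Cc_0^2$. So, at each such point, any policy takes the wrong action with probability at least $c$, on average over the signs. These sets have total measure at least $cb^s$. The expected regret is therefore at least $cb^{2s}$. ∎

## References

Armstrong, T. B. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica 86*, 655–683.

Audibert, J.-Y. and A. B. Tsybakov (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics 35*, 608–633.

Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā A 50*, 381–393.

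Birgé, L. and P. Massart (1995). Estimation of integral functionals of a density. *Annals of Statistics 23*, 11–29.

Bull, A. D. and R. Nickl (2013). Adaptive confidence sets in $L^2$. *Probability Theory and Related Fields 156*, 889–919.

Cai, T. T. and M. G. Low (2004). An adaptation theory for nonparametric confidence intervals. *Annals of Statistics 32*, 1805–1840.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics 39*, 1012–1041.

Chen, X., Z. Chen, and W. Y. Gao (2025). Inference on welfare and value functionals under optimal treatment assignment. Preprint.

Chen, X. and W. Y. Gao (2025). Semiparametric learning of integral functionals on submanifolds. Preprint.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Annals of Statistics 16*, 1390–1420.

Ibragimov, I. A., A. S. Nemirovskii, and R. Z. Khas'minskii (1987). Some problems on nonparametric estimation in Gaussian white noise. *Theory of Probability and Its Applications 31*, 391–406.

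Kerkyacharian, G. and D. Picard (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics 24*, 485–507.

Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica 86*, 591–616.

Koltchinskii, V. and M. Zhilova (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 57*, 351–386.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields 113*, 221–253.

Luedtke, A. and M. van der Laan (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics 44*, 713–742.

Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. *Econometrica 72*, 1221–1246.

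Ponomarev, K. and V. Semenova (2024). On the lower confidence band for the optimal welfare. arXiv:2410.07443.

Robins, J., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335–421.

Shi, C., W. Lu, and R. Song (2020). Breaking the curse of nonregularity with subagging: Inference of the mean outcome under optimal treatment regimes. *Journal of Machine Learning Research 21*, 1–67.

Whitehouse, J., M. Austern, and V. Syrgkanis (2025). Inference on optimal policy values and other irregular functionals via smoothing. arXiv:2507.11780.
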